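# sS2GD: Screened Mini-Batches Minimize Convex Finite Sums with Õ(n + √(dκ)) Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex composite function on $\mathbb R^d$ whose smooth part is an average of $n$ arbitrary smooth convex functions. At condition number $\kappa$, optimal first-order methods evaluate $\tilde O(n+\sqrt{n\kappa})$ component gradients. We show that when $d\ll n$, most of these gradients can be replaced by function values, which are used only to choose the mini-batches. Our semi-stochastic proximal method needs $\tilde O(n+\sqrt{d\kappa})$ gradients and $\tilde O(\sqrt{n\kappa})$ values, in $\tilde O(\sqrt\kappa)$ parallel rounds. A cutting-plane variant needs $\tilde O(n+d^2)$ gradients and $\tilde O(nd)$ values.

Consequently, the problem can be solved from $\tilde O(d(n+\min\{\sqrt{d\kappa},d^2\}))$ function values alone. This improves the known bounds by a factor of up to $d$, and it is optimal whenever $n\ge d^2$ or $\kappa\le n^2/d$. We also prove that methods using only gradients cannot achieve the same saving.

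## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\{P(x):=f(x)+R(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

under two assumptions.

**Assumption 1.** $R$ is proper, closed and convex. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 2.** $P$ is $\mu$-strongly convex, where $0<\mu\le L$.

Let $\kappa=L/\mu$, let $x_*$ be the minimizer, and let $x_0\in\operatorname{dom}R$ satisfy $P(x_0)-P(x_*)\le\Delta$. An *$\epsilon$-solution*, for $0<\epsilon\le\Delta$, is a point with $P(x)-P(x_*)\le\epsilon$.

A method may request a *gradient* $\nabla f_i(x)$ or a *value* $f_i(x)$, and we count the two kinds of request separately. Arithmetic is exact. The notation $\tilde O$ hides powers of $\log(2nd\kappa\Delta/\epsilon)$, and $C$ denotes a sufficiently large absolute constant.

**Related work.** SVRG, S2GD and Prox-SVRG [2, 3, 4] use $\tilde O(n+\kappa)$ gradients. Konečný, Liu, Richtárik and Takáč [1] added uniformly sampled mini-batches. They showed that the bound on the number of gradients can then go down, although its order stays the same. Accelerated methods such as Katyusha [5] use $\tilde O(n+\sqrt{n\kappa})$ gradients, which is optimal in high dimension [6].

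For least squares, Agarwal et al. [7] replaced $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$ in the running time. They extended this to linear predictors whose losses have curvature in $[1/M,M]$, at a cost polynomial in $M$, and left broader classes for future work. Later running-time results [8, 9] also rely on an explicit data matrix. For general components, adaptive sampling and lazy aggregation [10, 11, 12] help on favorable instances, but we know of no worst-case improvement over $\sqrt{n\kappa}$ obtained from them.

When only values are available, the best bounds we know are $d$ times the first-order ones. They are $\tilde O(d(n+\sqrt{n\kappa}))$ by accelerated variance reduction [5, 13], and $\tilde O(nd^2)$ by cutting planes [14].

**Our Contributions.** We show that the choice of mini-batch can reduce the number of gradients by a polynomial factor, with no assumption on the form of the $f_i$. The table omits logarithmic factors.

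| Method | Gradients | Additional values | Cost using values only |
|---|---|---|---|
| mS2GD [1] | $n+\kappa$ | none | $d(n+\kappa)$ |
| Katyusha [5] | $n+\sqrt{n\kappa}$ | none | $d(n+\sqrt{n\kappa})$ |
| Cutting planes [14] | $nd$ | none | $nd^2$ |
| **Theorem 1** | $n+\sqrt{d\kappa}$ | $\sqrt{n\kappa}$ | $d(n+\sqrt{d\kappa})+\sqrt{n\kappa}$ |
| **Theorem 2** | $n+d^2$ | $nd$ | $nd+d^3$ |

Theorem 3 gives lower bounds. Together, the results show that the value complexity of (1) is $\tilde\Theta(nd)$ for every $\kappa$ once $n\ge d^2$. They also show that it can be polynomially smaller than $d$ times the gradient complexity.

The main new ingredient is an accelerated method that tolerates a relative error of order $1/\log\kappa$ in the contribution of *each component* to a gradient difference. About $d$ well-chosen components give this accuracy, however large $n$ is.

## 2 Proximal Algorithms

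A stochastic proximal step has the form $\operatorname{prox}_{hR}(y-hv)$, where $\operatorname{prox}_{hR}(z)=\arg\min_x\{\frac12\|x-z\|^2+hR(x)\}$. In mS2GD, the direction is built from a reference point $w$ and a mini-batch $A$:

$$v=\nabla f(w)+\frac1{|A|}\sum_{i\in A}\big(\nabla f_i(y)-\nabla f_i(w)\big).$$

Let $D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\ge0$ and $D=\frac1n\sum_iD_i$. The error of $v$ is usually measured in the Euclidean norm, through the standard inequality

$$\|\nabla f_i(y)-\nabla f_i(w)\|^2\le2L\,D_i(y,w),\tag{2}$$

which also holds for $f$ and $D$.

We will additionally measure errors against the symmetric convex set

$$Z(y,w)=\Big\{\frac1n\sum_i\beta_i\big(\nabla f_i(y)-\nabla f_i(w)\big):\ |\beta_i|\le1\Big\}.$$

The reason is the three-point identity

$$\langle\nabla f_i(y)-\nabla f_i(w),x-y\rangle=D_i(x,w)-D_i(x,y)-D_i(y,w).\tag{3}$$

It implies that for every $e\in\theta Z(y,w)$ and every $x$,

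$$|\langle e,x-y\rangle|\le\theta\,\big[D(x,y)+D(x,w)+D(y,w)\big].\tag{4}$$

Neither $L$ nor $\mu$ appears in (4).

To cover exact gradients and finite differences together, fix $\eta>0$. Let $G_i(x)$ be either $\nabla f_i(x)$ or its forward-difference approximation with spacing $2\eta/(L\sqrt d)$, which costs $d+1$ values. In both cases $\|G_i(x)-\nabla f_i(x)\|\le\eta$. We count an evaluation of $G_i$ as one gradient and write $G=\frac1n\sum_iG_i$.

A difference $a_i=G_i(y)-G_i(w)$ can be accessed in two ways:

- A **read** returns $a_i$ and costs two gradients.
- A **probe** in direction $u$ returns $\langle a_i,u\rangle$ up to an error $4\eta\|u\|$. It costs four values: forward differences of length $2\eta/L$ along $u$, at $y$ and at $w$.

## 3 Screened Mini-batch S2GD

### 3.1 Choosing the mini-batch

Algorithm 1 estimates the mean of $m$ vectors. It probes all of them but reads only about $d$.

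The weights it computes are regularized $\ell_1$ Lewis weights, a classical tool for approximating zonotopes [15]. It combines the fixed-point iteration of Cohen and Peng [16] with a decreasing regularizer [17] and random projections [18].

> **Algorithm 1: Screen$(a_1,\dots,a_m;\Lambda,\theta)$**
>
> **Input:** access to $a_1,\dots,a_m$; a bound $\Lambda\ge\max\{\eta,\max_i\|a_i\|\}$; $\theta\in(0,1)$.
>
> 1. Set $c=\lceil C\theta^{-2}\log(2md\Lambda/\eta)\rceil$ and $\omega_i=1/m$. Let $S\ge0$ be the least integer such that $\alpha:=2^S\cdot128\,dm^2\eta^2\ge(m\Lambda)^2$.
> 2. Repeat $S$ times:
>    - Put each $i$ in a mini-batch $A$ independently with probability $p_i=\min\{1,c\omega_i\}$. Read $a_i$ for $i\in A$, unless it has already been read.
>    - Form $\tilde M=\alpha I+\sum_{i\in A}a_ia_i^T/(p_i\omega_i)$ and draw $c$ independent directions from $N(0,\tilde M^{-1})$.
>    - Probe every $a_i$ in these directions. Set $\omega_i$ to $1/m$ plus the root mean square of its $c$ answers.
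>    - Halve $\alpha$.
> 3. Draw and read one more mini-batch $A$ in the same way. Return $\hat a=\frac1m\sum_{i\in A}a_i/p_i$.

**Lemma 1.** *Let $\bar a=\frac1m\sum_ia_i$. Then $\mathbf E\hat a=\bar a$, $\|\hat a\|\le m\Lambda$, and*

$$\hat a-\bar a=\frac1m\sum_i\beta_ia_i+r,\qquad|\beta_i|\le\theta,\qquad\mathbf E\|r\|^2\le2d^2\eta^2.$$

*The algorithm makes $Scm$ probes and, in expectation, at most $\min\{m,\,80cd(S+1)+1\}$ reads. It uses $2S+1$ rounds of parallel queries.*

### 3.2 The method

The method keeps reference points on $J+1$ time scales. Let $J\ge1$ be the least integer with $4^J\ge(J+1)\kappa$, and set

$$q_j=2^{-j},\quad\tau=2^{-J},\quad T=\frac{28}\tau,\quad\delta=\frac1{2(J+1)},\quad\theta=\frac\delta{56},\quad\eta^2=\frac{\mu\tau^3\epsilon}{1000\,d^2}.$$

Each level $j\in\{0,\dots,J\}$ stores an anchor $\zeta_j$. Unless it is *empty*, it also stores a reference point $w_j$ and an estimate $g_j$ of $G(w_j)$.

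> **Algorithm 2: one epoch of sS2GD**
>
> **Input:** $x_0$. Set $z_0=x_0$ and $\zeta_j=x_0$ for all $j$. All levels are empty.
>
> For $t=1,\dots,T$:
>
> 1. Set $y_t=(1-\tau)x_{t-1}+\tau z_{t-1}$.
> 2. Draw $\ell=\ell_t\in\{0,\dots,J\}$, independently of the past, with $\Pr(\ell\ge j)=q_j$.
> 3. If $\ell=J$ or level $\ell+1$ is empty, take a *deterministic step*: $g=G(y_t)$. Otherwise take a *stochastic step* with $w=w_{\ell+1}$:
>    - Let $m_\ell=\lceil16\cdot4^\ell/\theta\rceil$. If $m_\ell<n$, draw a pool of $m_\ell$ independent uniform indices. Otherwise let the pool be $\{1,\dots,n\}$.
>    - Apply Screen to the vectors $G_i(y_t)-G_i(w)$ of the pool, with $\Lambda=L\|y_t-w\|+2\eta$ and accuracy $\theta/2$. Set $g=g_{\ell+1}+\hat a$.
> 4. For all $j\le\ell$, set $(w_j,g_j,\zeta_j)\leftarrow(y_t,g,z_{t-1})$.
> 5. Set $v_t=g+\delta\sum_{j\text{ nonempty}}(g-g_j)$.
> 6. Set $z_t=\arg\min_z\{\langle v_t,z\rangle+R(z)+3L\tau\sum_{j=0}^Jq_j\|z-\zeta_j\|^2\}$.
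> 7. Set $x_t=(1-\tau)x_{t-1}+\tau z_t$.
>
> **Output:** $\frac1T\sum_{t=1}^Tx_t$, which starts the next epoch.

Step 6 is a single evaluation of the proximal operator. Steps 1, 6 and 7 follow the accelerated scheme of Auslender and Teboulle [19]. Nested reference points appear in [20], randomly refreshed ones in [21], and gradient extrapolation in [22].

Here the extrapolation in Step 5 acts on all time scales at once. It amounts to adding $\delta D(\cdot,w_j)$ to the objective for each level $j$. These added terms pay for the right-hand side of (4).

## 4 Complexity Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tilde x_k$ be the output of $k$ epochs of sS2GD. Then*

$$\mathbf E\big(P(\tilde x_k)-P(x_*)\big)\le2^{-k}\big(P(x_0)-P(x_*)\big)+\epsilon/2.$$

*In expectation, an epoch uses $\tilde O(n+\sqrt{d\kappa})$ gradients, $\tilde O(\sqrt{n\kappa})$ values, and $\tilde O(\sqrt\kappa)$ proximal steps and parallel rounds of queries.*

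For very large $\kappa$, it is better to feed the same mini-batches to a cutting-plane method.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $R$ and $\Delta$ are known. Then the method of Section 5.4 returns an $\epsilon$-solution with probability at least $3/4$. In expectation it uses $\tilde O(n+d^2)$ gradients and $\tilde O(nd)$ values.*

**Remark 1.** Screen reads at most $n$ vectors. For $d\ge n$, the gradient counts therefore reduce to the known $\tilde O(n+\sqrt{n\kappa})$ and $\tilde O(nd)$.

**Remark 2.** The cutting-plane method does not need smoothness. Suppose the $f_i$ are convex and $M$-Lipschitz on $\mathbb R^d$, and $f$ is to be minimized over a known compact convex set of radius $\varrho$. Then $\tilde O(nd+d^3)$ values suffice, where $\tilde O$ now hides powers of $\log(2ndM\varrho/\epsilon)$. This is proved at the end of Section 5.4.

### 4.1 Mini-batch speedup

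Say that a method *solves* (1) if it respects a fixed query budget and returns an $\epsilon$-solution with probability at least $2/3$ on every instance.

**Corollary 1.** *If $R$ and $\Delta$ are known, problem (1) can be solved without gradients using*

$$\tilde O\Big(d\,\big(n+\min\{\sqrt{d\kappa},\,d^2\}\big)\Big)\ \text{values.}$$

*Proof.* Compute each $G_i$ from $d+1$ values. Theorem 2 then gives $\tilde O(nd+d^3)$, which is $\tilde O(nd)$ if $n\ge d^2$. If $n<d^2$, then $\sqrt{n\kappa}\le d\sqrt\kappa$, and Theorem 1 also gives $\tilde O(d(n+\sqrt{d\kappa}))$. Markov's inequality turns the expected error and cost into a success probability and a fixed budget. ∎

For example, at $n=d^2$ and $\kappa=d^4$, both earlier bounds are of order $d^4$, and the new one is of order $d^3$.

**Theorem 3.** *Suppose a randomized method solves (1) for all $\Delta$, with $\epsilon=\Delta/800$, using at most $N_g$ gradients and $N_v$ values.*

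1. *We have $dN_g+N_v>nd/2$.*
2. *Let $K\ge2$ be an integer with $K^2\le\kappa/(16n)$ and $d\ge CK^3\log(nK)$. Suppose that, when $\operatorname{dom}R$ is a ball, the method queries only in the concentric ball of twice the radius. Then $N_g+N_v>n(K-1)/16$.*

By part 1, Corollary 1 is optimal up to logarithmic factors whenever $n\ge d^2$ or $\kappa\le n^2/d$.

Part 2 shows that low dimension alone does not explain the saving in Theorem 1. Take $d=n^{3/5}$ and $\kappa=n^{7/5}$. A method as in part 2 that uses only gradients needs $\tilde\Omega(n^{6/5})$ of them. In contrast, sS2GD uses $\tilde O(n)$ gradients and $\tilde O(n^{6/5})$ values. It queries only in $\operatorname{dom}R$, up to finite-difference offsets that can be made arbitrarily small. Thus its total number of queries is optimal, and so is its number of gradients given that total.

**Limitations.** These are bounds on queries, with large logarithmic factors, and we make no claim about arithmetic cost or noisy values. They matter when a gradient costs much more than a value, as with finite differences, forward-mode differentiation or transmission over a network. We do not know whether the term $\min\{\sqrt{d\kappa},d^2\}$ is necessary when it exceeds $n$.

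## 5 Proofs

### 5.1 Proof of Lemma 1

We use the matrix Bernstein inequality [23] in the following form. Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le\rho$ and $\|\sum_i\mathbf EX_i^2\|\le\rho$. Then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>s\Big)\le2d\,e^{-s^2/(4\rho)}\qquad(0<s\le1).\tag{5}$$

Always $p_i\ge1/m$, so $\hat a$ is unbiased, $\|\hat a\|\le m\Lambda$ and $\|\hat a-\bar a\|\le m\Lambda$.

**An invariant.** For the current $\omega$ and $\alpha$, define

$$M=\alpha I+\sum_i\frac{a_ia_i^T}{\omega_i},\qquad\bar\omega_i=\frac1m+\|a_i\|_{M^{-1}},$$

where $\|a\|_{M^{-1}}^2=a^TM^{-1}a$. We show that, with high probability, the algorithm maintains

$$1/8\le\bar\omega_i/\omega_i\le8\quad\text{for all }i.\tag{6}$$

Initially $\|a_i\|_{M^{-1}}\le\Lambda/\sqrt\alpha\le1/m$, so (6) holds.

Assume (6) at the start of a repetition. The matrices $B_i=M^{-1/2}a_ia_i^TM^{-1/2}/\omega_i$ satisfy $\sum_iB_i\preceq I$ and $\|B_i\|\le64\omega_i$. Let $\chi_i$ be the indicator of $i\in A$. Apply (5) to $X_i=(\chi_i/p_i-1)B_i$ with $\rho=64/c$, noting that $X_i=0$ when $p_i=1$. Also apply the usual $\chi^2$ tail bounds to the Gaussian directions $u$. Except with probability $C(m+d)e^{-c/C}$, we obtain:

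- $\frac34M\preceq\tilde M\preceq\frac54M$;
- for every $i$, the root mean square of $\langle a_i,u\rangle$ is between $0.9$ and $1.1$ times $\|a_i\|_{\tilde M^{-1}}$;
- the root mean square of $\|u\|$ is at most $\sqrt{2d/\alpha}$.

The probe errors then change each root mean square by at most $4\eta\sqrt{2d/\alpha}\le1/(2m)$. Hence the new weight $\omega_i'$ is within a factor $2$ of $\bar\omega_i$, and so within a factor $16$ of $\omega_i$.

It follows that the new matrix satisfies $M/16\preceq M'\preceq16M$. Thus $\bar\omega_i'$ is within a factor $4$ of $\bar\omega_i$, and within a factor $8$ of $\omega_i'$. This restores (6).

**Size of the mini-batches.** We have $\sum_i\|a_i\|_{M^{-1}}^2/\omega_i=\sum_i\operatorname{tr}B_i\le d$. Under (6),

$$\omega_i\le\frac8m+8\|a_i\|_{M^{-1}}\le\frac8m+\frac{\omega_i}2+\frac{32\|a_i\|_{M^{-1}}^2}{\omega_i}.$$

Summing gives $\sum_i\omega_i\le80d$. The expected size of a mini-batch is therefore at most $80cd$.

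**The final mini-batch.** Assume (6) in Step 3, where $\alpha=128dm^2\eta^2$. Put

$$\xi=\sum_j(\chi_j/p_j-1)a_j=m(\hat a-\bar a),\qquad\beta_i=\frac{a_i^TM^{-1}\xi}{\omega_i}.$$

By the definition of $M$, we have $\xi=\sum_i\beta_ia_i+\alpha M^{-1}\xi$.

Each $\beta_i$ is a sum of independent centered terms, indexed by those $j$ with $p_j<1$. The $j$th term is bounded by $|a_i^TM^{-1}a_j|/(c\,\omega_i\omega_j)\le64/c$. The total variance is at most

$$\sum_j\frac{(a_i^TM^{-1}a_j)^2}{c\,\omega_i^2\omega_j}\le\frac{\|a_i\|_{M^{-1}}^2}{c\,\omega_i^2}\le\frac{64}c.$$

By the scalar case of (5), all $|\beta_i|\le\theta$ except with probability $2me^{-c\theta^2/256}$. The remainder $r=\alpha M^{-1}\xi/m$ satisfies

$$\mathbf E\|r\|^2\le\frac\alpha{m^2}\mathbf E\|\xi\|_{M^{-1}}^2\le\frac\alpha{m^2}\sum_j\frac{\|a_j\|_{M^{-1}}^2}{c\,\omega_j}\le\frac{\alpha d}{cm^2}\le d^2\eta^2.$$

**Exceptional events.** Since $S=O(\log(2\Lambda/\eta))$, our choice of $c$ makes the total exceptional probability at most $(\eta/(m\Lambda))^2$. On that event, take $\beta=0$ and $r=\hat a-\bar a$ instead. This adds at most $\eta^2$ to $\mathbf E\|r\|^2$. No vector is read twice, so it adds at most $1$ to the expected number of reads. ∎

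### 5.2 The error of a stochastic step

**Lemma 2.** *Consider a stochastic step at level $\ell$ with points $y$ and $w$, and condition on everything before the pool is drawn. The error $\xi=\hat a-(G(y)-G(w))$ can be written as $\xi=e+u$, where*

$$\mathbf Ee=\mathbf Eu=0,\qquad e\in\theta Z(y,w),\qquad\mathbf E\|u\|^2\le\theta Lq_\ell^2D(y,w)+108\,d^2\eta^2.$$

*Proof.* Write $Z=Z(y,w)$ and $b_i=\nabla f_i(y)-\nabla f_i(w)$. By (2), $\sigma^2:=\frac1n\sum_i\|b_i\|^2\le2LD(y,w)$.

Let $I_1,\dots,I_m$ be the pool. Let $X$ be the distance between the mean of the $b_{I_j}$ and the mean of all the $b_i$. Let $\hat Z=\{\frac1m\sum_j\beta_jb_{I_j}:|\beta_j|\le1\}$. Comparing support functions shows that every point of $\hat Z$ lies within distance

$$H=\max_{\|v\|\le1}\Big(\frac1m\sum_j|\langle b_{I_j},v\rangle|-\frac1n\sum_i|\langle b_i,v\rangle|\Big)$$

of $Z$. If the pool is $\{1,\dots,n\}$, then $X=H=0$.

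Otherwise $m=m_\ell$ and $\mathbf EX^2\le\sigma^2/m$. Symmetrization and the contraction principle [24] give, with independent random signs $s_j$,

$$\mathbf EH\le2\,\mathbf E\Big\|\frac1m\sum_js_jb_{I_j}\Big\|\le\frac{2\sigma}{\sqrt m}.$$

Replacing $I_j$ by $I_j'$ changes $H$ by at most $\max\{\|b_{I_j}\|,\|b_{I_j'}\|\}/m$. The Efron–Stein inequality [24] therefore gives $\operatorname{Var}H\le\sigma^2/m$, so $\mathbf EH^2\le5\sigma^2/m$.

By Lemma 1 and $\|a_i-b_i\|\le2\eta$,

$$\operatorname{dist}\big(\xi,\tfrac\theta2Z\big)\le X+\tfrac\theta2H+5\eta+\|r\|.$$

The expected square of this distance is at most $8\sigma^2/m_\ell+108d^2\eta^2$, and $8\sigma^2/m_\ell\le\theta Lq_\ell^2D(y,w)$.

Let $e'$ be the projection of $\xi$ onto $\frac\theta2Z$, and put $e=e'-\mathbf Ee'$ and $u=\xi-e$. Since $Z$ is convex and symmetric, $e\in\theta Z$. Since $\mathbf E\xi=0$, the vector $u$ is the centered version of $\xi-e'$. Hence $\mathbf E\|u\|^2\le\mathbf E\|\xi-e'\|^2$. ∎

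### 5.3 Proof of Theorem 1

Consider one epoch and condition on its starting point. All iterates are bounded, by Lemma 1 and nonexpansiveness of the proximal operator.

Write $\Delta_t=P(x_t)-P(x_*)$. Let $w_{j,t}$ and $\zeta_{j,t}$ be the contents of level $j$ after Step 4 of iteration $t$. Terms involving the reference point of an empty level are zero.

For a stochastic step $s$, let $\xi_s=e_s+u_s$ be as in Lemma 2, and let $W_s=D(y_s,w_{\ell_s+1,s})$. For a deterministic step, set $\xi_s=e_s=u_s=0$ and $W_s=0$.

**Step 1: the search direction.** Call iteration $s$ *alive* at time $t\ge s$ if $\ell_{s'}<\ell_s$ for all $s<s'\le t$. At most one iteration of each level is alive at a time. If $s$ is alive and $j=\ell_s$, then $w_{j,t}=y_s$, $\zeta_{j,t}=z_{s-1}$, and no higher level has changed since time $s$.

If a random variable $X$ is determined by the first $s$ iterations, then independence of the later levels gives

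$$\mathbf E\big[X\,\mathbf 1\{s\text{ alive at }t\}\big]=\mathbf E\big[X\,(1-q_{\ell_s})^{t-s}\big].\tag{7}$$

Induction on $t$ shows that every nonempty level satisfies

$$g_j=G(w_{j,t})+\sum_{s\text{ alive},\ \ell_s\ge j}\xi_s.$$

So $\xi_s$ enters $v_t$ with coefficient $\gamma_s=1+\delta\cdot\#\{\text{nonempty }j>\ell_s\}\le2$. This coefficient is known before the pool of step $s$ is drawn, and it stays constant while $s$ is alive. Define

$$\psi_{j,t}(x)=\delta D(x,w_{j,t})+\sum_{s\text{ alive},\ \ell_s=j}\gamma_s\langle e_s,x-y_s\rangle,\qquad\Psi_t=\sum_j\psi_{j,t},\qquad\Phi_t=f+\Psi_t,$$

with $\psi_{j,0}=0$. Then

$$v_t=\nabla\Phi_t(y_t)+U_t+\nu_t,\qquad U_t=\sum_{s\text{ alive}}\gamma_su_s,\qquad\|\nu_t\|\le2\eta,$$

where $\nu_t$ collects the differences between $G$ and $\nabla f$.

**Step 2: one iteration.** The Bregman divergence of $\Phi_t$ equals $b_tD$ for some $b_t\in[1,2]$. Expanding $\Phi_t$ around $y_t$ gives the identity

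$$\begin{aligned}\Phi_t(x_t)={}&(1-\tau)\Phi_t(x_{t-1})+\tau\Phi_t(x_*)+\tau\langle\nabla\Phi_t(y_t),z_t-x_*\rangle\\&+b_t\big[D(x_t,y_t)-(1-\tau)D(x_{t-1},y_t)-\tau D(x_*,y_t)\big].\end{aligned}$$

Since $\zeta_{0,t}=z_{t-1}$, we have $b_tD(x_t,y_t)\le L\|x_t-y_t\|^2=L\tau^2\|z_t-\zeta_{0,t}\|^2$. Convexity gives $R(x_t)\le(1-\tau)R(x_{t-1})+\tau R(z_t)$. Strong convexity of the subproblem defining $z_t$ gives

$$\langle v_t,z_t-x_*\rangle+R(z_t)-R(x_*)\le3L\tau\sum_jq_j\big(\|\zeta_{j,t}-x_*\|^2-\|z_t-x_*\|^2-\|z_t-\zeta_{j,t}\|^2\big).$$

Combining these facts,

$$\begin{aligned}\Delta_t-(1-\tau)\Delta_{t-1}&+\Psi_t(x_t)+L\|x_t-y_t\|^2\\
\le{}&(1-\tau)\big[\Psi_t(x_{t-1})-D(x_{t-1},y_t)\big]&&\text{(a)}\\
&+\tau\big[\Psi_t(x_*)-D(x_*,y_t)\big]&&\text{(b)}\\
&+3L\tau^2\textstyle\sum_jq_j\big[\|\zeta_{j,t}-x_*\|^2-\|z_t-x_*\|^2\big]&&\text{(c)}\\
&-\tau\langle U_t,z_t-x_*\rangle-L\tau^2\textstyle\sum_jq_j\|z_t-\zeta_{j,t}\|^2&&\text{(d)}\\
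&-\tau\langle\nu_t,z_t-x_*\rangle.&&\text{(e)}\end{aligned}$$

**Step 3: summation.** Put

$$\mathcal A=\sum_{t,j}q_j\mathbf ED(x_t,w_{j,t}),\qquad\mathcal B=L\sum_t\mathbf E\|x_t-y_t\|^2,\qquad\mathcal W=\sum_s\mathbf EW_s.$$

We bound the five terms in turn.

(a) Level $j$ is refreshed with probability $q_j$, and $e_t$ is centered. Given the first $t-1$ iterations, the expectation of $\Psi_t(x_{t-1})$ is therefore

$$\sum_j(1-q_j)\psi_{j,t-1}(x_{t-1})+\delta\Big(\sum_jq_j\Big)D(x_{t-1},y_t).$$

Since $\delta\sum_jq_j\le1$, the expectation of (a) is at most $(1-\tau)\sum_j(1-q_j)\mathbf E\psi_{j,t-1}(x_{t-1})$.

(b) By (7), the terms $\gamma_s\langle e_s,x_*-y_s\rangle$ contribute zero in expectation. Given $y_s$, the probability that level $j$ was last refreshed at time $s$, as of time $t$, is $q_j(1-q_j)^{t-s}$. These probabilities sum over $t$ to at most $1$. Hence $\sum_t\mathbf E\Psi_t(x_*)\le\delta(J+1)\sum_s\mathbf ED(x_*,y_s)$, and the expected sum of (b) is nonpositive.

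(c) With probability $q_j$ we have $\zeta_{j,t+1}=z_t$, and otherwise $\zeta_{j,t+1}=\zeta_{j,t}$. The expectations thus telescope, to at most $3L\tau^2(J+1)\|x_0-x_*\|^2$. Since $L\tau^2(J+1)\le\mu$, this is at most $6\Delta_0$.

(d) For an alive iteration $s$ of level $j$, we have $\zeta_{j,t}=z_{s-1}$, so

$$-\tau\gamma_s\langle u_s,z_t-x_*\rangle-L\tau^2q_j\|z_t-\zeta_{j,t}\|^2\le-\tau\gamma_s\langle u_s,z_{s-1}-x_*\rangle+\frac{\|u_s\|^2}{Lq_j}.$$

By (7), the first term on the right contributes zero. Summed over $t$, the second contributes at most $\mathbf E[\|u_s\|^2/(Lq_{\ell_s}^2)]$. By Lemma 2, the expected sum of (d) is at most $\theta\mathcal W+108Td^2\eta^2/(L\tau^2)$.

(e) We have $\tau(z_t-x_*)=(x_t-x_*)-(1-\tau)(x_{t-1}-x_*)$. By Young's inequality and strong convexity, (e) is at most

$$2\eta\big(\|x_t-x_*\|+\|x_{t-1}-x_*\|\big)\le\frac\tau4(\Delta_t+\Delta_{t-1})+\frac{16\eta^2}{\mu\tau}.$$

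Let $c_{j,t}=\tau+(1-\tau)q_j$ for $t<T$, and $c_{j,T}=1$. Adding the five bounds gives

$$\frac\tau2\sum_{t=1}^T\mathbf E\Delta_t+\sum_{t,j}c_{j,t}\mathbf E\psi_{j,t}(x_t)+\mathcal B\le7\Delta_0+\theta\mathcal W+\frac{124\,Td^2\eta^2}{\mu\tau^2}.\tag{8}$$

**Step 4: absorbing the errors.** If $s$ is an alive stochastic step of level $j$, then (4) gives

$$\gamma_s|\langle e_s,x_t-y_s\rangle|\le2\theta\big[D(x_t,w_{j,t})+D(x_t,w_{j+1,t})+W_s\big].$$

The coefficients satisfy $c_{j,t}\ge q_j$ and $c_{j,t}\le2c_{j+1,t}$. Also $c_{j,t}\le2q_j$ for $t<T$, so $\sum_{t\ge s}c_{j,t}(1-q_j)^{t-s}\le3$. With (7), this yields

$$\sum_{t,j}c_{j,t}\mathbf E\psi_{j,t}(x_t)\ge(\delta-6\theta)\mathcal A-6\theta\mathcal W\ge\frac\delta2\mathcal A-6\theta\mathcal W.\tag{9}$$

It remains to bound $\mathcal W$. For $1\le j\le J$, we have $\Pr(\ell_t=j-1)=q_j$, and level $j$ is left unchanged with probability at least $1/2$. Both events are independent of $y_t$ and $w_{j,t-1}$. Thus

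$$\mathcal W=\sum_t\sum_{j\ge1}q_j\mathbf ED(y_t,w_{j,t-1})\le2\sum_t\sum_{j\ge1}q_j\mathbf ED(y_t,w_{j,t}).$$

By (2), (3) and Young's inequality,

$$D(y,w)=D(x,w)+\langle\nabla f(x)-\nabla f(w),y-x\rangle+D(y,x)\le2D(x,w)+L\|x-y\|^2.$$

Hence $\mathcal W\le4\mathcal A+2\mathcal B$. As $\theta=\delta/56$, we get $7\theta\mathcal W\le\frac\delta2\mathcal A+\mathcal B$.

Insert this and (9) into (8), and divide by $\tau T/2=14$:

$$\frac1T\sum_{t=1}^T\mathbf E\Delta_t\le\frac{\Delta_0}2+\frac{248\,d^2\eta^2}{\mu\tau^3}\le\frac{\Delta_0}2+\frac\epsilon4.\tag{10}$$

Convexity of $P$ and induction over the epochs prove the convergence claim.

**Step 5: cost.** We have $T=\tilde O(\sqrt\kappa)$.

While the highest nonempty level is $j<J$, each deterministic step raises it with probability $1/2$. Once it equals $J$, an iteration is deterministic with probability $\tau$. An epoch therefore has at most $1+2J+28$ deterministic steps in expectation. They cost $\tilde O(n)$ gradients.

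By Lemma 1, a stochastic step of level $\ell$ costs $\min\{4^\ell,d\}$ gradients, $\min\{4^\ell,n\}$ values and one round, up to powers of $J+1$ and $\log(2nd\Lambda/\eta)$.

The number $\Lambda$ is random, so we bound its effect. For $t\ge2$ we have $y_t=(2-\tau)x_{t-1}-(1-\tau)x_{t-2}$. Hence $\max_t\|y_t-x_*\|^2\le\frac{18}\mu\sum_{t=0}^T\Delta_t$. By (10), the second moment of $\Lambda/\eta$ is at most polynomial in $d$, $\kappa$ and $\Delta/\epsilon$. This also holds conditionally on $\ell_t$, which is independent of $y_1,\dots,y_t$. By Jensen's inequality, the logarithmic factors have expectation $\tilde O(1)$.

Finally, level $\ell$ is drawn with probability at most $2^{-\ell}$, and

$$\sum_{\ell\ge0}2^{-\ell}\min\{4^\ell,a\}\le4\sqrt a\qquad(a\ge1).$$

The stochastic steps thus cost $\tilde O(T\sqrt d)$ gradients and $\tilde O(T\sqrt n)$ values. ∎

### 5.4 Proof of Theorem 2

We use the center-of-gravity method with the accuracy certificates of Nemirovski, Onn and Rothblum [25]. For earlier use of cutting planes with estimated gradients, see [26]. The points specific to our method are the initial cut in Step 1 below and the random choice of the next reference point.

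**Parameters.** Put

$$\varrho=\sqrt{2\Delta/\mu},\qquad V=17nL\varrho^2,\qquad k_{\max}=\lceil\log_2(2V/\epsilon)\rceil,$$

$$\theta=\frac1{100k_{\max}},\qquad N=\Big\lceil3(d+1)\ln\frac{2V}{\theta\epsilon}\Big\rceil,\qquad\eta=\frac{\theta\epsilon}{8\varrho Nd},\qquad\Lambda=4L\varrho.$$

Note that $\eta\le L\varrho$.

**Reduction to a constrained problem.** Define the compact convex set

$$\mathcal K=\big\{(x,s):\ \|x-x_0\|\le\varrho,\ \ R(x)\le s\le R(x_0)-\langle G(x_0),x-x_0\rangle+\eta\varrho\big\}.$$

It contains $(x_0,R(x_0))$. It also contains $(x_*,R(x_*))$, because $f$ is convex and $P(x_*)\le P(x_0)$. So it suffices to minimize the average of the functions $f_i(x)+s$ over $\mathcal K$.

On $\mathcal K$ we have $s\ge P(x_0)-\Delta-f(x)$. By smoothness, $\langle G(x_0),x\rangle+s$ therefore varies over $\mathcal K$ by at most $\Delta+L\varrho^2/2+2\eta\varrho\le3L\varrho^2$.

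By Lemma 1, every gradient estimate used below has the form $(g,1)$ with $\|g-G(x_0)\|\le7nL\varrho$. As a linear function, it varies over $\mathcal K$ by at most $V$.

From now on, $f_i$, $G_i$, $x_0$ and $x_*$ denote the lifted objects. Gradient differences have last coordinate zero, so Screen still works in $\mathbb R^d$. Put

$$\Gamma(x)=\langle G(x),x-x_*\rangle.$$

Each epoch aims to halve a known upper bound $U$ on $\Gamma(w)$. We start with $w=x_0$ and $U=V$, run $k_{\max}$ epochs, and return the first $d$ coordinates of $w$.

> **Algorithm 3: one cutting-plane epoch**
>
> 1. Compute $G(w)$ and set $\mathcal K_1=\{x\in\mathcal K:\langle G(w),w-x\rangle\le U\}$.
> 2. For $t=1,\dots,N$, as long as $\mathcal K_t\ne\emptyset$:
>    - Let $y_t$ be the centroid of $\mathcal K_t$.
>    - Set $v_t=G(w)+\text{Screen}\big((G_i(y_t)-G_i(w))_{i=1}^n;\Lambda,\theta\big)$.
>    - Set $\mathcal K_{t+1}=\{x\in\mathcal K_t:\langle v_t,y_t-x\rangle>0\}$.
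> 3. Find a probability vector $\lambda$ with $\sum_t\lambda_t\langle v_t,y_t-x\rangle\le\theta U$ for all $x\in\mathcal K_1$.
> 4. Set $w\leftarrow y_t$ with probability $\lambda_t$, and $U\leftarrow U/2$.

Volumes and centroids are taken in the affine hull of $\mathcal K_1$. Every epoch starts with $U>\epsilon/2$.

**The vector $\lambda$ exists.** Grünbaum's theorem [27] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So the last set $\mathcal K_t$ is either empty or has less than a fraction $(\theta U/V)^{d+1}$ of the volume of $\mathcal K_1$.

Suppose some $x\in\mathcal K_1$ had $\langle v_t,y_t-x\rangle>\theta U$ for every $t$. Then the set $x+(\theta U/V)(\mathcal K_1-x)$ would survive all the cuts, contradicting the volume bound. Hence $\max_{x\in\mathcal K_1}\min_t\langle v_t,y_t-x\rangle\le\theta U$, and the minimax theorem provides $\lambda$.

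**Progress in an epoch.** Define $\hat D_i$ and $\hat D$ like $D_i$ and $D$, with $G_i$ in place of $\nabla f_i$. Identity (3) is algebraic, so it remains valid. With $\sigma=4\eta\varrho\le\theta U$, we have

$$\hat D_i(x,y)\ge-\sigma\qquad(x,y\in\mathcal K).\tag{11}$$

In particular,

$$\Gamma(y)=f(y)-f(x_*)+\hat D(x_*,y)\ge f(y)-f(x_*)-\sigma.\tag{12}$$

Assume $\Gamma(w)\le U$. Then $x_*\in\mathcal K_1$ and $\hat D(x_*,w)\le U$. Since $y_t\in\mathcal K_1$, we also have $\hat D(y_t,w)\le f(y_t)-f(x_*)+U$. By (3) and (11),

$$\frac1n\sum_i|\langle G_i(y_t)-G_i(w),x_*-y_t\rangle|\le\hat D(x_*,w)+\hat D(x_*,y_t)+\hat D(y_t,w)+6\sigma\le\Gamma(y_t)+3U.$$

Let $r_t$ be the remainder from Lemma 1. It follows that

$$\Gamma(y_t)\le\langle v_t,y_t-x_*\rangle+\theta\big(\Gamma(y_t)+3U\big)+2\varrho\|r_t\|.$$

Averaging with the weights $\lambda_t$ gives

$$(1-\theta)\sum_t\lambda_t\Gamma(y_t)\le4\theta U+2\varrho\max_t\|r_t\|.$$

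The last term has expectation at most $2\sqrt2\,\varrho Nd\eta\le\theta U$. So the new reference point $w^+$ satisfies $\mathbf E\,\Gamma(w^+)\le10\theta U$. By (12), $\Gamma(w^+)+\sigma\ge0$, and Markov's inequality gives

$$\Pr\big(\Gamma(w^+)>U/2\big)\le22\theta.$$

With probability at least $1-22\theta k_{\max}=0.78$, all epochs succeed. Then $\Gamma(w)\le\epsilon/2$ at the end, and (12) shows that the output is an $\epsilon$-solution.

Each of the $\tilde O(1)$ epochs uses $n$ gradients and $\tilde O(d)$ calls to Screen. Each call costs $\tilde O(d)$ gradients and $\tilde O(n)$ values. ∎

**Proof of Remark 2.** Work directly on the given set, without lifting. Smoothness was used only for the bounds $\Lambda$ and $V$, for (11), and for the accuracy of the probes. We recover all three by a random shift, as in [14].

For each visited point $y$, draw $\tilde y$ uniformly from $y+[-\rho,\rho]^d$, where $\rho=\eta\varrho/(M\sqrt d)$. Keep this shift if $y$ becomes the reference point. Let $G_i(y)$ be the vector of forward differences of $f_i$ at $\tilde y$ with spacing $h$. Then $\|G_i(y)\|\le M\sqrt d$, so we may take $\Lambda=2M\sqrt d$ and $V=6nM\varrho\sqrt d$.

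Along a line, the second derivative of $f_i$ has total mass at most $2M$. For each coordinate vector $e_j$, this gives

$$\mathbf E\big[f_i(\tilde y+he_j)+f_i(\tilde y-he_j)-2f_i(\tilde y)\big]\le Mh^2/\rho.$$

These second differences are nonnegative. Take $h=\rho\eta/(200Mnd^{3/2}Nk_{\max})$. By Markov's inequality and a union bound, with probability at least $0.99$ they are all at most $h\eta/\sqrt d$ throughout the run.

On this event, let $g$ be a subgradient of $f_i$ at $\tilde y$. Then

$$0\le f_i(\tilde y+u)-f_i(\tilde y)-\langle g,u\rangle\le h\eta/\sqrt d$$

for $u=\pm he_j$, and by convexity for all $u$ with $\|u\|_1=h$. Hence $\|G_i(y)-g\|\le\eta$, and probes taken at the shifted points with $\|u\|_1=h$ have the required accuracy.

Moreover, $\hat D_i(x,y)\ge-2\eta\varrho-2M\rho\sqrt d=-\sigma$, which is (11) at every visited $y$. The proof above applies, with success probability at least $0.77$. ∎

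### 5.5 Proof of Theorem 3

**Part 1.** Let $f_i(x)=\langle c_i,x\rangle$ with independent $c_i\sim N(0,I)$, let $R(x)=\frac\mu2\|x\|^2$, and let $x_0=0$. With $\bar c=\frac1n\sum_ic_i$,

$$P(x)-P(x_*)=\|\mu x+\bar c\|^2/(2\mu).$$

By Markov's inequality, the initial gap is at most $\Delta=2d/(n\mu)$ with probability at least $3/4$. The method must therefore succeed with overall probability at least $1/2$.

A value is one linear measurement of one $c_i$, and a gradient is $d$ such measurements. Given the answers, the $c_i$ are independent Gaussian vectors. The covariance of each is the projection onto the orthogonal complement of its measured directions.

Suppose $dN_g+N_v\le nd/2$, and let $x$ be the output. Then $X=\mu x+\bar c$ is conditionally Gaussian, with covariance of trace $s\ge d/(2n)$. Success requires $\|X\|^2\le d/(200n)\le s/100$.

Whatever the mean of $X$, we have $\mathbf Ee^{-\lambda\|X\|^2}\le(1+2\lambda s)^{-1/2}$ for $\lambda>0$. Taking $\lambda=50/s$ bounds the success probability by $\sqrt{e/101}<1/2$, a contradiction.

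**Part 2.** We use a randomly rotated chain [6] whose links are hidden in random components, a device used for a different problem in [28].

Fix a unit vector $v_1$ and extend it to a uniformly random orthonormal system $v_1,\dots,v_K$. Draw $i_1,\dots,i_{K-1}$ independently and uniformly from $\{1,\dots,n\}$. With $\gamma=1/(8K^2)$, define

$$\phi_j(x)=\frac L8\big(\langle v_j-v_{j+1},x\rangle-\gamma\big)_+^2,\qquad f_i=\sum_{j:\,i_j=i}\phi_j.$$

Each $f_i$ is convex. It is $L$-smooth because the Laplacian of a path has norm at most $4$. Let $R(x)=\frac\mu2\|x\|^2-\mu\langle v_1,x\rangle$ on the ball $\|x\|\le K^{-1/2}$, and $R=+\infty$ outside it. Take $x_0=0$ and $\Delta=-P(x_*)$, which does not depend on the random choices.

*An accurate point must correlate with $v_K$.* The point $\frac1K\sum_jv_j$ shows that $P(x_*)\le-\mu/(2K)$. Suppose $\langle v_K,x\rangle\le\gamma$, and put $b=(\langle v_1,x\rangle-K\gamma)_+$. By the Cauchy–Schwarz inequality,

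$$P(x)\ge\frac{Lb^2}{8nK}-\mu b-\mu K\gamma\ge-\frac{2nK\mu}\kappa-\frac\mu{8K}\ge-\frac\mu{4K}.$$

Such a point has $P(x)-P(x_*)\ge\Delta/2>\epsilon$.

*A simulated oracle.* Assume $N_g+N_v\le n(K-1)/16$. Run the method against an oracle with a counter $p$, initially $1$. The oracle answers a query to $f_i$ using only the links $\phi_j$ with $j\le p$ and $i_j=i$. Afterwards, it increases $p$ if $p<K$ and $i=i_p$.

While the counter equals $p$, the next query is determined by the method's random bits, the indices $i_j$ and $v_1,\dots,v_p$. Given these, each $v_j$ with $j>p$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Since $\|x\|^2\le4/K$ for a query $x$,

$$\Pr\big(|\langle v_j,x\rangle|\ge\gamma/2\big)\le2\exp\Big(-\frac{d-K}{2048K^3}\Big).$$

By the assumption on $d$ and a union bound, with probability at least $3/4$ none of these events occurs, for any query or for the output. In that case the omitted links vanish near each query point, so the simulated and true oracles agree.

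*The counter advances slowly.* When the counter first reaches $p<K$, the index $i_p$ is uniform and independent of all previous answers. Call this stage *short* if it ends within $n/8$ queries. This has probability at most $1/8$.

To reach $p=K$ within the budget, at least half of the $K-1$ stages must be short. By Markov's inequality, this has probability at most $1/4$.

Thus, with probability at least $1/2$, the output satisfies $\langle v_K,x\rangle\le\gamma$ and is not an $\epsilon$-solution. This contradicts the success probability $2/3$. ∎
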